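# Uniformly epi-Lipschitz sets, Lipschitz retractions and an isomorphic characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A closed set is uniformly epi-Lipschitz when it has the interior cone property with one size of cone along its whole boundary. Each of the following properties is shown to characterize the real Banach spaces isomorphic to a Hilbert space: every such set has a Lipschitz transversal vector field; every such set has a bi-Lipschitz collar of constant width; every such set is a Lipschitz retract of a neighbourhood of constant width. It suffices to test the last property on bounded sets, or on tubes around closed subspaces. The statement for tubes strengthens the complemented subspace theorem of Lindenstrauss and Tzafriri. In infinite dimensional $L_p$ spaces, $1<p<\infty$, the best Hölder exponent available for such retractions onto all bounded uniformly epi-Lipschitz sets is $\min\{p/2,2/p\}$.

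**Keywords** Epi-Lipschitz set · Signed distance function · Transversal field · Collar · Lipschitz retraction · Hilbert space

**Mathematics Subject Classification** 49J52 · 46C15 · 46B80 · 54C15

## 1 Introduction

Let $S$ be a closed subset of a real Banach space $X$, with $\emptyset\neq S\neq X$. Following Rockafellar [23], $S$ is *epi-Lipschitz* at a boundary point $\bar x$ if there are $\varepsilon\in\,]0,1[$ and a vector $v$ with $\|v\|\le 1$ such that

$$S\cap B(\bar x,\varepsilon)+\,]0,\varepsilon[\,B(v,\varepsilon)\subset S. \tag{1.1}$$

We then call $v$ an *$\varepsilon$-direction* of $S$ at $\bar x$. The property can be read on the signed distance function $\Delta_S:=d_S-d_{X\setminus S}$. After the sublevel representations of Cornet and Czarnecki [6] and of Czarnecki and Gudovich [8], Czarnecki and Thibault obtained the following statement in all normed spaces.

**Theorem 1.1** [9] *The set $S$ is epi-Lipschitz at $\bar x\in\operatorname{bdry}S$ if and only if the Clarke subdifferential $\partial\Delta_S(\bar x)$ does not contain $0$.*

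In finite dimensions, such representations lead to a global theory. A compact epi-Lipschitz set has a smooth transversal vector field, whose flow gives a collar of the boundary and a Lipschitz retraction of a neighbourhood. The set can also be approximated by smooth sets which are bi-Lipschitz equivalent to it, see [7], and [1] for rougher domains. The paper [9] ends by proposing to carry this theory to infinite dimensions.

Partitions of unity give *locally* Lipschitz fields and retractions in any Banach space (compare [3]). They control neither the Lipschitz constants nor the width of the neighbourhood. The present paper determines when this control can be recovered.

We say that $S$ is *uniformly epi-Lipschitz* if (1.1) holds with one $\varepsilon$ at all boundary points, the direction being allowed to depend on the point. This is the uniform cone property of shape optimization [5], and it is automatic for an epi-Lipschitz set with compact boundary. A *transversal field* for $S$ is a map $V$ from $X$ into its closed unit ball such that, for some $\varepsilon$, the vector $V(x)$ is an $\varepsilon$-direction at every $x\in\operatorname{bdry}S$. For $A\subset X$ and $\rho>0$, put

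$$A_\rho:=\{x\in X: d_A(x)\le\rho\}.$$

A *uniform collar* of $S$ is a bi-Lipschitz bijection

$$h:\operatorname{bdry}S\times[-\rho,\rho]\to\{x\in X:|\Delta_S(x)|\le\rho\},$$

for some $\rho>0$, with $h(x,0)=x$ and $\Delta_S(h(x,s))=s$. A space isomorphic to a Hilbert space is called *Hilbertian*.

**Theorem 1.2** *For a real Banach space $X$, the following are equivalent:*

(a) *$X$ is Hilbertian;*

(b) *every uniformly epi-Lipschitz set of $X$ has a Lipschitz transversal field;*

(c) *every uniformly epi-Lipschitz set of $X$ has a uniform collar;*

(d) *every uniformly epi-Lipschitz set $S$ of $X$ is a Lipschitz retract of $S_\rho$ for some $\rho>0$;*

(e) *the same holds for every bounded uniformly epi-Lipschitz set of $X$;*

(f) *for every closed vector subspace $E\neq X$, the tube $E_1$ is a Lipschitz retract of $E_\lambda$ for some $\lambda>1$.*

All constants in (b)–(f) may depend on the set.

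The closest earlier results concern subspaces. Lindenstrauss and Tzafriri [16] proved that $X$ is Hilbertian if all its closed subspaces are complemented. The tube around a complemented subspace is a Lipschitz retract of $X$, so the implication (f) $\Rightarrow$ (a) contains their theorem. Lindenstrauss [15] showed how to linearize Lipschitz retractions onto a subspace, see also [4, Chapter 7]. That method does not apply here, because a retraction between two tubes acts at a single scale. Iterating it yields only a Hölder retraction of a tube onto $E$, and these exist in every superreflexive space.

Weaker moduli of continuity behave as follows. Recall that $X$ *contains the $\ell_1^n$'s uniformly* if, for each $n$, its closed unit ball contains vectors $e_1,\dots,e_n$ with $\|\sum w_ke_k\|\ge\frac12\sum|w_k|$ for all reals $w_k$. Examples are $c_0$, $\ell_1$, $C[0,1]$ and $L_\infty[0,1]$.

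**Theorem 1.3** *Let $X$ be an infinite dimensional real Banach space.*

(a) *If $X$ is superreflexive, there is $\gamma>0$ such that every bounded uniformly epi-Lipschitz set $S$ is a $\gamma$-Hölder retract of some $S_\rho$.*

(b) *If $X=L_p(\mu)$ with $1<p<\infty$, one can take $\gamma=\gamma_p:=\min\{p/2,2/p\}$. For $p\ne2$, there is a bounded uniformly epi-Lipschitz set for which no larger exponent is possible.*

(c) *If $X$ contains the $\ell_1^n$'s uniformly, there is a bounded uniformly epi-Lipschitz set $S$ which is not a uniformly continuous retract of any $S_\rho$.*

In $L_p$, the negative results are related to the known obstructions to approximating and extending Hölder maps, which come from Mazur maps, see [4, Chapter 2] and [19]. Mazur maps have no counterpart in general spaces, not even in all superreflexive ones according to the preprint [24]. We replace them by systems of linear inequalities, which can be built in every non-Hilbertian space.

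Transversal fields, collars and retractions are constructed in Sect. 2. The systems of inequalities are studied in Sect. 3. They are turned into epi-Lipschitz sets in Sect. 4, where both theorems are proved. The last section applies the results to descent methods and to smooth approximation.

## 2 Transversal fields, collars and retractions

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $B_X:=B[0,1]$, and $|\cdot|$ for the Euclidean norm of $\mathbb R^n$. The radial retraction onto a closed ball is $2$-Lipschitz. A *modulus* is a nondecreasing function $\omega:[0,\infty[\,\to[0,\infty]$ tending to $0$ at $0$. A map $W$ has modulus $\omega$ if $\|W(x)-W(y)\|\le\omega(\|x-y\|)$.

The Clarke directional derivative of a Lipschitz function $f$ is

$$f^o(x;v):=\limsup_{t\downarrow0,\ x'\to x}t^{-1}\big(f(x'+tv)-f(x')\big).$$

Since $\Delta_S$ is $1$-Lipschitz, $\Delta_S^o(x;\cdot)$ is convex and $1$-Lipschitz. Note also that $|\Delta_S|$ is the distance to $\operatorname{bdry}S$.

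We start with a quantitative form of Theorem 1.1. The estimate in (a) is, up to the constants, that of [9, Theorem 3.1, Claim 4].

**Proposition 2.1** *Let $\bar x\in\operatorname{bdry}S$ and $v\in B_X$.*

(a) *If $v$ is an $\varepsilon$-direction at $\bar x$, then $\Delta_S^o(x;v)\le-\varepsilon$ for all $x\in B(\bar x,\varepsilon/2)$.*

(b) *If $0<r\le1$ and $\Delta_S^o(x;v)\le-r$ for all $x\in B(\bar x,r)$, then $v$ is an $(r/3)$-direction at $\bar x$.*

*Proof* Fix $x\in B(\bar x,\varepsilon/2)$. We show that

$$\Delta_S(x+tv)\le\Delta_S(x)-\varepsilon t\quad\text{for small }t>0. \tag{2.1}$$

Suppose $x\in S$, and put $d:=d_{X\setminus S}(x)<\varepsilon/2$. The set $B(x,d)\cup\{x\}$ lies in $S\cap B(\bar x,\varepsilon)$. Hence $B(x+tv,d+\varepsilon t)\subset S$ by (1.1), which gives (2.1).

Suppose $x\notin S$. Every $a\in S$ with $\|x-a\|$ close enough to $d_S(x)$ lies in $B(\bar x,\varepsilon)$, so $B(a+tv,\varepsilon t)\subset S$. For $\varepsilon t<d_S(x)$ we get $d_S(x+tv)\le\|x-a\|-\varepsilon t$, and (2.1) follows again. Integrating (2.1) along segments parallel to $v$ proves (a).

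For (b), take $x\in S\cap B(\bar x,r/3)$, $w\in B(v,r/3)$ and $0<t<r/3$. The segment $[x,x+tw]$ lies in $B(\bar x,r)$, where $\Delta_S^o(\cdot\,;w)<0$. Thus $\Delta_S(x+tw)\le0$. □

The directions in (1.1) may vary arbitrarily from point to point. The next lemma regularizes them without leaving their local convex hulls. We say that the norm is *$q$-convex*, for $q\ge2$, if for some $c>0$

$$\Big\|\frac{a+b}2\Big\|^q+c\,\|a-b\|^q\le\frac{\|a\|^q+\|b\|^q}2\quad\text{for all }a,b\in X. \tag{2.2}$$

Hilbert norms are $2$-convex, and the norm of $L_p(\mu)$ is $\max\{p,2\}$-convex. Every superreflexive space has an equivalent $q$-convex norm for some $q$ [21].

**Lemma 2.1** *Assume that the norm of $X$ is $q$-convex. For any map $v:X\to B_X$ and any $r>0$, there is a $(1/q)$-Hölder map $V:X\to B_X$ such that $V(x)\in\overline{\operatorname{co}}\,v(B(x,r))$ for all $x$.*

*Proof* For $s>0$, let $p_s(x)$ be the point of least norm of $K_s(x):=\overline{\operatorname{co}}\,v(B(x,s))$. Put $m_s(x):=\|p_s(x)\|^q$, which lies in $[0,1]$ and is nonincreasing in $s$.

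If $K\subset K'$ are closed convex sets with points of least norm $p$ and $p'$, then (2.2) gives

$$2c\,\|p-p'\|^q\le\|p\|^q-\|p'\|^q.$$

In particular $s\mapsto p_s(x)$ is continuous outside a countable set, and we can define

$$V(x):=\frac1r\int_0^rp_s(x)\,ds\in K_r(x).$$

Let $t:=\|x-y\|$. Since $K_s(x)\cup K_s(y)\subset K_{s+t}(x)\subset K_{s+2t}(y)$, we have

$$2c\,\|p_s(x)-p_{s+t}(x)\|^q\le m_s(x)-m_{s+t}(x),$$

$$2c\,\|p_s(y)-p_{s+t}(x)\|^q\le m_s(y)-m_{s+2t}(y).$$

The integrals over $]0,r[$ of the right-hand sides are at most $t$ and $2t$. Hölder's inequality yields $\|V(x)-V(y)\|\le2(t/cr)^{1/q}$. □

To improve the exponent we use the following extension property.

(E) *There is $c_0$ such that every $\gamma$-Hölder map from a subset of $X$ into $X$ extends to $X$, with its constant multiplied by at most $c_0$.*

It holds for a Hilbert space and $\gamma=1$ by Kirszbraun's theorem. It holds for $X=L_p(\mu)$, $1<p<\infty$, and $\gamma=\gamma_p$ by the Hölder version of K. Ball's extension theorem [2,19,20], see also [17].

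**Proposition 2.2** *Let $S$ be uniformly epi-Lipschitz.*

(a) *If $X$ has an equivalent $q$-convex norm, then $S$ has a $(1/q)$-Hölder transversal field.*

(b) *If $X$ is Hilbertian, then $S$ has a Lipschitz transversal field. If $X=L_p(\mu)$ with $1<p<\infty$, then $S$ has a $\gamma_p$-Hölder one.*

*Proof* Passing to an equivalent norm only changes $\varepsilon$ and multiplies transversal fields by a constant. So we may assume that the norm is $q$-convex, and that it is a Hilbert norm in the Hilbertian case.

Let $\varepsilon$ be as in (1.1). If $B(x,\varepsilon/8)$ contains a boundary point, let $v(x)$ be an $\varepsilon$-direction at such a point. Otherwise put $v(x):=0$. Let $V_0$ be given by Lemma 2.1 with $r=\varepsilon/8$.

Fix $\bar x\in\operatorname{bdry}S$. By Proposition 2.1(a), the closed convex set

$$\{w\in B_X:\ \Delta_S^o(x;w)\le-\varepsilon\ \text{ for all }x\in B(\bar x,\varepsilon/4)\}$$

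contains $v(B(\bar x,\varepsilon/8))$, hence it contains $V_0(\bar x)$. By Proposition 2.1(b), every map $V:X\to B_X$ with $\sup\|V-V_0\|\le\varepsilon/2$ is a transversal field. This proves (a).

For (b), take $(q,\gamma)=(2,1)$ or $(\max\{p,2\},\gamma_p)$, so that $\gamma>1/q$. Let $H$ be the Hölder constant of $V_0$, and let $N$ be a maximal $\tau$-separated subset of $X$. On $N$, the map $V_0$ is $\gamma$-Hölder with constant $H\tau^{1/q-\gamma}$. The extension of $V_0|_N$ given by (E) differs from $V_0$ by at most $(1+c_0)H\tau^{1/q}$. It remains to take $\tau$ small and to compose with the radial retraction onto $B_X$. □

The passage from fields to retractions and collars works in every Banach space.

**Proposition 2.3** *Let $S$ be uniformly epi-Lipschitz.*

(a) *If $S$ has a transversal field with modulus $\omega$, then for some $\rho,L>0$ there is a retraction of $S_\rho$ onto $S$ with modulus $L(t+\omega(t))$.*

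(b) *If $S$ has a Lipschitz transversal field, then it has a uniform collar.*

(c) *If $S$ has a uniform collar, then it is a Lipschitz retract of some $S_\rho$.*

*Proof* Let $V$ be a uniformly continuous transversal field, with constant $\varepsilon$. By Proposition 2.1(a), there is $\rho\in\,]0,\varepsilon^2/8]$ such that

$$\Delta_S^o(x';V(x))\le-\varepsilon/2\quad\text{whenever }|\Delta_S(x)|\le3\rho\text{ and }\|x'-x\|\le\varepsilon/4. \tag{2.3}$$

Hence $x\mapsto x+(2/\varepsilon)\,d_S(x)V(x)$ retracts $S_\rho$ onto $S$, which proves (a).

Now let $V$ be Lipschitz, with flow $\varphi_t$. By (2.3), $\Delta_S$ decreases along the orbits at rate at least $\varepsilon/2$ while $|\Delta_S|\le3\rho$. So for $|\Delta_S(x)|\le2\rho$ and $|s|\le\rho$ there is a unique time $\tau(x,s)$ at which the orbit of $x$ meets $\{\Delta_S=s\}$, and

$$|\tau(x,s)|\le(2/\varepsilon)\,|\Delta_S(x)-s|\le1. \tag{2.4}$$

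Let $M$ be a common Lipschitz constant of the maps $\varphi_t$, $|t|\le1$. Take $x,x'$ in $U:=\{|\Delta_S|\le\rho\}$ with $M\|x-x'\|\le\rho$. Applying (2.4) to the point $\varphi_{\tau(x,s)}(x')$ gives

$$|\tau(x',s')-\tau(x,s)|\le(2/\varepsilon)\big(M\|x-x'\|+|s-s'|\big).$$

Being bounded, $\tau$ is therefore Lipschitz on $U\times[-\rho,\rho]$, and so is $H(x,s):=\varphi_{\tau(x,s)}(x)$. The restriction of $H$ to $\operatorname{bdry}S\times[-\rho,\rho]$ is a uniform collar, with inverse $x\mapsto(H(x,0),\Delta_S(x))$. This proves (b).

For (c), put $P(h(x,s)):=x$ for $0\le s\le\rho$, and let $P$ be the identity on $S$. The map $P$ is Lipschitz on each of these two parts, and $\|P(y)-y\|\le\operatorname{Lip}(h)\,d_S(y)$. Hence it is Lipschitz on $S_\rho$. □

## 3 Twin systems in non-Hilbertian spaces

The obstruction will come from two families of vectors which look alike when tested by suitable functionals.

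A *twin system of bound* $C\ge1$ is a nonempty family $(y_i,y_i^*,z_i,z_i^*)_{i\in I}$ in a finite dimensional subspace of $X\times X^*\times X\times X^*$, whose entries have norm at most $C$ and satisfy, for all $i,j\in I$,

$$\langle y_i^*,z_j\rangle=\langle z_i^*,y_j\rangle=0,\qquad\langle y_i^*,y_j\rangle=\langle z_i^*,z_j\rangle,\qquad\langle y_i^*,y_i\rangle\ge1. \tag{3.1}$$

With $Y:=\operatorname{span}\{y_i:i\in I\}$, a *solution* of the system is a map $W:Y\to X$ such that

$$\langle z_i^*,W(y_i)\rangle\ge1\quad\text{for all }i\in I. \tag{3.2}$$

The *size* of $W$ is the maximum of $\sup\|W\|$ and $\operatorname{Lip}W$. The inequalities (3.2) can always be solved locally by a constant, since (3.1) gives

$$\langle z_i^*,z_j\rangle\ge1/2\quad\text{whenever }\|y_i-y_j\|\le1/(2C). \tag{3.3}$$

We show that these local solutions cannot be patched with uniform constants unless $X$ is Hilbertian. The first case rests on the expansion of small sets in the discrete cube. For related results on uniformly continuous sections of quotient maps, see Kalton [12].

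**Proposition 3.1** *Assume that $X$ contains the $\ell_1^n$'s uniformly. There are twin systems $\mathcal T_n$ of bound $32$ with the following property. For any $L\ge1$ and any modulus $\omega$, if $n$ is large enough, then $\mathcal T_n$ has no solution bounded by $L$ with modulus $\omega$.*

*Proof* Let $\Theta:=\{-n^{-1/2},n^{-1/2}\}^n$. Choose vectors $(e_\theta)_{\theta\in\Theta}$ in $B_X$ with $\|\sum w_\theta e_\theta\|\ge\frac12\|w\|_1$. View $\ell_1(\Theta)$ isometrically as a subspace of some $G=\ell_\infty^N$. By the Hahn–Banach theorem there is an operator $T:X\to G$ with $\|T\|\le2$ and $T(\sum w_\theta e_\theta)=w$. By Dvoretzky's theorem [18] there is an operator $J:\mathbb R^n\to\ker T$ with $\frac12|a|\le\|Ja\|\le|a|$.

For $x=Ja+\sum w_\theta e_\theta$ we have $\|w\|_1\le2\|x\|$, hence $|a|\le6\|x\|$. So for each $\theta$ there is $y_\theta^*\in X^*$ of norm at most $6$ which vanishes on all the $e_\tau$ and satisfies $\langle y_\theta^*,Ja\rangle=\langle\theta,a\rangle$. Put

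$$\lambda_\theta(w):=\sum_{\tau\in\Theta}w_\tau\langle\tau,\theta\rangle\quad\text{for }w\in\ell_1(\Theta).$$

Let $\mathcal T_n$ consist of all quadruples $(J\theta,\,y_\theta^*,\,e_\theta,\,T^*\xi)$, where $\theta\in\Theta$ and $\xi\in G^*$ is an extension of $\lambda_\theta$ with $\|\xi\|\le16$. This is a twin system of bound $32$.

Suppose that $W$ is a solution bounded by $L$ with modulus $\omega$. We may assume $\omega\le2L$. Put $b(\theta):=TW(J\theta)$. By the Hahn–Banach theorem, the least value at $b(\theta)$ of the above extensions of $\lambda_\theta$ is

$$\max_{w\in\ell_1(\Theta)}\big\{\lambda_\theta(w)-16\|b(\theta)-w\|\big\}.$$

Hence there is $w(\theta)\in\ell_1(\Theta)$ with

$$m(\theta):=\lambda_\theta(w(\theta))\ge1+16\|b(\theta)-w(\theta)\|.$$

Since $m(\theta)\le\|w(\theta)\|_1$ and $\|b(\theta)\|\le2L$, it follows that $\|w(\theta)\|_1\le3L$. Define

$$\phi_\tau(\theta):=|w_\tau(\theta)|\,\Big(|\langle\tau,\theta\rangle|-\frac1{6L}\Big)^+.$$

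With $\tilde\omega(t):=2\omega(t)+3Lt$, we obtain

$$\sum_\tau\phi_\tau(\theta)\ge m(\theta)-\frac12\ge\frac{m(\theta)}2, \tag{3.4}$$

$$\sum_\tau|\phi_\tau(\theta)-\phi_\tau(\theta')|\le\frac{m(\theta)+m(\theta')}{16}+\tilde\omega(|\theta-\theta'|). \tag{3.5}$$

Let $\theta$ be uniformly distributed on $\Theta$. Let $\theta'$ be obtained by changing the sign of each coordinate independently with probability $\eta\in\,]0,1/2[$. The law of $(\theta,\theta')$ is symmetric, and $\mathbb E|\theta-\theta'|^2=4\eta$. So we can fix $\eta$, independently of $n$, such that $\mathbb E\,\tilde\omega(|\theta-\theta'|)<3/8$.

**Claim.** *If $n\ge36L^2/\eta^2$, then $\mathbb E|\phi_\tau(\theta)-\phi_\tau(\theta')|\ge\mathbb E\,\phi_\tau(\theta)$ for every $\tau$.*

Given $\theta$, the variable $\langle\tau,\theta'\rangle$ has mean $(1-2\eta)\langle\tau,\theta\rangle$ and variance at most $1/n$. Suppose $\phi_\tau(\theta)>0$. By Chebyshev's inequality, the event $D:=\{|\langle\tau,\theta'\rangle|\ge|\langle\tau,\theta\rangle|\}$ then has conditional probability at most $9L^2/(n\eta^2)\le1/4$. By symmetry,

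$$\mathbb E\min\{\phi_\tau(\theta),\phi_\tau(\theta')\}\le2\,\mathbb E\big[\phi_\tau(\theta)\mathbf 1_D\big]\le\tfrac12\,\mathbb E\,\phi_\tau(\theta).$$

The claim follows from $|a-b|=a+b-2\min\{a,b\}$.

Summing the claim over $\tau$ and using (3.4) and (3.5), we get $\frac12\mathbb E\,m<\frac18\mathbb E\,m+\frac38$. This contradicts $m\ge1$. □

The remaining spaces are treated with Gaussian vectors. Let $g$ be a standard Gaussian vector of $\mathbb R^n$, and let $(e_k)$ be the canonical basis. For linear maps $u:\mathbb R^n\to X$ and $v:\mathbb R^n\to X^*$, put

$$\ell(u):=\big(\mathbb E\|ug\|^2\big)^{1/2},\qquad\sigma(u):=\Big(\sum_k\|ue_k\|^2\Big)^{1/2},\qquad[u,v]:=\mathbb E\langle vg,ug\rangle,$$

and define $\ell(v)$ and $\sigma(v)$ likewise. Both $\ell$ and $\sigma$ dominate the operator norm. We use two classical theorems.

(F1) (Kwapień [13]) *If $X$ and $X^*$ have type $2$, that is, if $\ell\le c\,\sigma$ for some constant $c$ and all maps $u$ and $v$ as above, then $X$ is Hilbertian.*

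(F2) (Pisier [22], Figiel and Tomczak-Jaegermann [11]; see [18, Chapters 14 and 15]) *If $X$ is infinite dimensional and does not contain the $\ell_1^n$'s uniformly, then it is $K$-convex and contains uniformly complemented Euclidean subspaces. Thus there is $K\ge1$ such that:*

(i) *for each $u$ with $\ell(u)=1$ there is $v$ with $\ell(v)\le K$ and $[u,v]=3$, and the same holds with the roles of $u$ and $v$ exchanged;*

(ii) *for each $N$ there are operators $J:\mathbb R^N\to X$ and $Q:X\to\mathbb R^N$ of norm at most $K$ with $QJ=\mathrm{id}$.*

**Proposition 3.2** *If $X$ is not Hilbertian, there is $C\ge1$ such that, for every $L$, some twin system of bound $C$ has no solution of size at most $L$.*

*Proof* The space is infinite dimensional, and by Proposition 3.1 we may assume that (F2) applies. Fix $\delta\in\,]0,1[$.

**Claim 1.** *There are $n$, $u$ and $v$ such that*

$$\ell(u),\ell(v)\le K,\qquad\|u\|,\|v\|\le\delta,\qquad[u,v]\ge2,\qquad\min\{\sigma(u),\sigma(v)\}\le\delta.$$

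By (F1), one of the spaces $X$, $X^*$ does not have type $2$. The two cases are symmetric, so suppose it is $X$. For any $\eta\in\,]0,\delta]$ there is $u$ with $\ell(u)=1$ and $\sigma(u)\le\eta$. Take $v_0$ with $\ell(v_0)\le K$ and $[u,v_0]=3$.

Let $f_1,\dots,f_m$ be a maximal orthonormal family with $\|v_0f_j\|>\delta$ for all $j$. By the symmetry of the Gaussian law,

$$K\ge\mathbb E\Big\|\sum_{j\le m}g_j\,v_0f_j\Big\|\ge\delta\,\mathbb E\max_{j\le m}|g_j|.$$

So $m$ is bounded in terms of $K$ and $\delta$ alone. Let $\Pi$ be the orthogonal projection onto $\{f_1,\dots,f_m\}^\perp$, and put $v:=v_0\Pi$. Then $\|v\|\le\delta$, $\ell(v)\le K$ and

$$[u,v]=3-\sum_{j\le m}\langle v_0f_j,uf_j\rangle\ge3-mK\eta.$$

Taking $\eta$ small proves the claim.

Define the matrix $\Lambda$ by $\langle\Lambda s,t\rangle=\langle vt,us\rangle$ for $s,t\in\mathbb R^n$, and write $\Lambda=U|\Lambda|$ with $U$ orthogonal. Then

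$$\operatorname{tr}\Lambda\ge2,\qquad\|\Lambda\|\le\delta^2,\qquad\operatorname{tr}|\Lambda|=\mathbb E\langle vUg,ug\rangle\le K^2. \tag{3.6}$$

**Claim 2.** *There are $u':\mathbb R^n\to X$ and $v':\mathbb R^n\to X^*$, each with norm at most $K\delta$ and with $\ell$ and $\sigma$ at most $K^2$, such that for all $s,t$*

$$\langle v't,u's\rangle=\langle\Lambda s,t\rangle,\qquad\langle v't,us\rangle=\langle vt,u's\rangle=0.$$

Apply (F2)(ii) with $N=3n$. Consider the vectors $a\in\mathbb R^{3n}$ which are orthogonal to $Qu(\mathbb R^n)$ and for which $Ja$ is annihilated by $v(\mathbb R^n)$. They contain a subspace of dimension $n$, which we identify with $\mathbb R^n$. Restrict $J$ to it, and follow $Q$ by the orthogonal projection onto it. We now have $QJ=\mathrm{id}$, $Qu=0$ and $\langle vt,Ja\rangle=0$. Put

$$u':=J|\Lambda|^{1/2},\qquad v':=Q^*|\Lambda|^{1/2}U^{\mathsf T}.$$

The identities are immediate. The bounds hold because, by (3.6), $|\Lambda|^{1/2}$ has operator norm at most $\delta$ and Hilbert–Schmidt norm at most $K$. This proves the claim.

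Set $(y,y^*,z,z^*):=(u,v,u',v')$ if $\sigma(u)\le\delta$, and $(y,y^*,z,z^*):=(u',v',u,v)$ otherwise. In both cases

$$\sum_k\|ye_k\|\,\|z^*e_k\|\le\sigma(y)\,\sigma(z^*)\le K^2\delta. \tag{3.7}$$

Put $C:=K^2+1$. Let $I$ be the set of $t\in\mathbb R^n$ such that $\langle\Lambda t,t\rangle\ge1$ and $yt,\ y^*t,\ zt,\ z^*t$ all have norm at most $C$.

By the Gaussian Poincaré inequality, each of the four norms, evaluated at $g$, has variance at most $K^2\delta^2$. Its mean is at most $K^2$. By (3.6), $\langle\Lambda g,g\rangle$ has mean at least $2$ and variance at most $2\operatorname{tr}|\Lambda|^2\le2K^2\delta^2$. Therefore

$$\mathbb P(g\notin I)\le6K^2\delta^2.$$

For small $\delta$, the family $(yt,y^*t,zt,z^*t)_{t\in I}$ is thus a twin system of bound $C$, and $Y=y(\mathbb R^n)$.

Let $W$ be a solution of size at most $L$. By (3.2) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle z^*g,W(yg)\rangle\ge\mathbb P(g\in I)-L\,\ell(z^*)\,\mathbb P(g\notin I)^{1/2}\ge1-6K^2\delta^2-3K^3L\delta.$$

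On the other hand, $g_k$ is centered and independent of $g-g_ke_k$. So (3.7) gives

$$\mathbb E\langle z^*g,W(yg)\rangle=\sum_k\mathbb E\Big[g_k\big\langle z^*e_k,\,W(yg)-W(y(g-g_ke_k))\big\rangle\Big]\le K^2L\delta.$$

Given $L$, the two estimates are incompatible for small $\delta$. □

In $L_p$, explicit systems give the exact exponent. The computation is a variant of the classical cube argument for Mazur maps.

**Proposition 3.3** *Let $X=L_p(\mu)$ be infinite dimensional, with $1<p<\infty$ and $p\neq2$. There are twin systems $\mathcal T_n$ with a common bound such that, for any $\gamma\in\,]\gamma_p,1]$ and any $L$, if $n$ is large enough, then $\mathcal T_n$ has no $\gamma$-Hölder solution with constant $L$.*

*Proof* Put $a:=\min\{p,2\}$ and $b:=\max\{p,2\}$, so that $\gamma_p=a/b$. The spaces $\ell_a^n\oplus\ell_b^n$ are uniformly isomorphic to uniformly complemented subspaces of $X$. Let $(e_k)$ and $(f_k)$ be the images of the two canonical bases. Let $(e_k^*)$ and $(f_k^*)$ be the coordinate functionals composed with the projection. The quadruples

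$$\Big(n^{-1/a}\sum s_ke_k,\ \ n^{1/a-1}\sum s_ke_k^*,\ \ n^{-1/b}\sum s_kf_k,\ \ n^{1/b-1}\sum s_kf_k^*\Big),\qquad s\in\{-1,1\}^n,$$

form a twin system whose bound does not depend on $n$.

Changing the sign of $s_k$ moves the first entry $y_s$ by $O(n^{-1/a})$. Averaging (3.2) over $s$, we get for a solution as in the statement

$$1\le n^{1/b-1}\sum_k\mathbb E\big[s_k\langle f_k^*,W(y_s)\rangle\big]=O\big(L\,n^{1/b-\gamma/a}\big).$$

The right-hand side tends to $0$. □

## 4 Epi-Lipschitz sets without Lipschitz retractions

We now build sets whose retractions solve given twin systems. The first construction is a sublevel set of a function which is almost convex and satisfies a uniform Slater condition.

**Proposition 4.1** *Let $X$ be infinite dimensional, and let $(\mathcal T_n)$ be a sequence of twin systems with a common bound $C$. There is a bounded uniformly epi-Lipschitz set $S$ with the following property. If some $S_\rho$ admits a retraction onto $S$ with modulus $\omega$, then there is $L$ such that every $\mathcal T_n$ has a solution bounded by $L$ with modulus $L(t+\omega(2t))$.*

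*Proof* Put

$$r:=\frac1{16C},\qquad\kappa:=\frac1{100C},\qquad s:=\frac{\kappa r}C,\qquad\beta:=\frac s{2C},\qquad\varepsilon:=\frac\beta{32C}.$$

Consider first one twin system $\mathcal T$ of bound $C$ and a real $\alpha\in\,]0,\beta/8]$. Let $A:=Y\cap B[0,C]$, and define

$$F(x):=\max\Big\{d_A(x)-s,\ \ \alpha+\sup_{i\in I}\big[-\langle z_i^*,x\rangle-\kappa(\|x-y_i\|-r)^+\big]\Big\}.$$

Put $\Sigma=\Sigma(\mathcal T,\alpha):=\{F\le0\}$, a closed subset of $B[0,C+1]$.

The function $F$ is $2C$-Lipschitz. It is a supremum of functions each of which is the sum of a convex function and a $\kappa$-Lipschitz one. Hence, for $t\in[0,1]$,

$$F(x+tw)\le(1-t)F(x)+tF(x+w)+2\kappa t\|w\|. \tag{4.1}$$

**Claim 1.** *For each $y\in A$ there is $p$ with $\|p-y\|\le s/2$ and $F(p)\le-\beta/4$.*

If $\|y-y_j\|\le4r$ for some $j$, put $p:=y+\beta z_j$. Otherwise put $p:=y$. In both cases $d_A(p)-s\le-s/2$. Recall that every $z_i^*$ vanishes on $Y$.

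If $\|y-y_i\|\le4r$, then $j$ exists and $\|y_i-y_j\|\le1/(2C)$. By (3.3), the bracket of index $i$ is at most $-\beta/2$ at $p$. For any other $i$, it is at most $Cs/2-2\kappa r\le-\beta/2$. Since $\alpha\le\beta/8$, the claim follows.

**Claim 2.** *The set $\Sigma$ has an $\varepsilon$-direction at each of its boundary points.*

Given $\bar x\in\Sigma$, take $y\in A$ with $\|\bar x-y\|\le s$, take $p$ as in Claim 1, and put $v:=p-\bar x$. Let $x\in\Sigma\cap B(\bar x,\varepsilon)$ and $w\in B(v,\varepsilon)$. Then $\|w\|\le2s$ and $\|x+w-p\|<2\varepsilon$, so $F(x+w)\le-\beta/8$. By (4.1),

$$F(x+tw)\le t(-\beta/8+4\kappa s)\le0\quad\text{for all }t\in[0,1].$$

**Claim 3.** *Each $y\in A$ is within distance $8C\alpha$ of a point of $\Sigma$.*

We have $F(y)\le\alpha$. With $p$ as in Claim 1, (4.1) gives $F(y+t(p-y))\le\alpha-t\beta/8$. Take $t=8\alpha/\beta$.

Since $X$ is infinite dimensional, it contains a bounded family $(x_{n,m})_{n,m\ge1}$ with mutual distances at least $2C+4$. With $\alpha_m:=\beta/(8m)$, put

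$$S:=\bigcup_{n,m}\big(x_{n,m}+\Sigma(\mathcal T_n,\alpha_m)\big).$$

The pieces are at distance at least $2$ from each other. So $S$ is closed and bounded, and it is uniformly epi-Lipschitz by Claim 2.

Let $P:S_\rho\to S$ be a retraction with modulus $\omega$. Fix $m$ so large that $t_0:=8C\alpha_m$ satisfies $t_0\le\rho$ and $t_0+\omega(t_0)\le r$. For any $n$, define on the set $A$ of the system $\mathcal T_n$

$$P_n(y):=P(x_{n,m}+y)-x_{n,m}.$$

By Claim 3 this is well defined and $\|P_n(y)-y\|\le r$. In particular $P_n(y)\in\Sigma(\mathcal T_n,\alpha_m)$. For $y=y_i$, the inequality $F(P_n(y_i))\le0$ then gives $\langle z_i^*,P_n(y_i)\rangle\ge\alpha_m$.

Thus $y\mapsto\alpha_m^{-1}(P_n(y)-y)$ satisfies (3.2). Composing it with the radial retraction of $Y$ onto $A$ gives the required solution, with constants independent of $n$. □

The second construction gives a convex set. Two of its ingredients are borrowed from the linear theory: the use of graphs of operators as badly placed subspaces [16], and the assembling of finite dimensional pieces [10].

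**Proposition 4.2** *If $X$ is not Hilbertian, it has a closed vector subspace $E\ne X$ such that, for every $\lambda>1$, there is no Lipschitz map $P:E_\lambda\to E_1$ with $\sup\|P(x)-x\|<\infty$.*

*Proof* For an integer $n\ge1$, call a closed subspace $E$ *$n$-good* if there is an $n$-Lipschitz map $P:E_{1+1/n}\to E_1$ which moves points by at most $n$. We must find $E$ which is $n$-good for no $n$.

**Claim.** *For each $n$ and $C\ge1$ there is $L(n,C)$ with the following property. Let a twin system of bound $C$ be given, and put $R:=8C^2n^2$. Suppose that an $n$-good subspace $E$ contains all the vectors $Ry_i-z_i$ and is annihilated by all the functionals $R^{-1}y_i^*+z_i^*$. Then the system has a solution of size at most $L(n,C)$.*

Put $a_j:=2C(1+1/n)^{-j}$ for $j\ge0$. For $j\ge1$, the map $x\mapsto a_jP(x/a_j)$ sends $E_{a_{j-1}}$ into $E_{a_j}$. It is $n$-Lipschitz and moves points by at most $na_j$. Composing finitely many of these maps gives

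$$Q:E_{2C}\to E_{1/(8C)},\qquad\|Q(x)-x\|\le n\sum_{j\ge1}a_j=2Cn^2,$$

with a Lipschitz constant depending only on $n$ and $C$.

Let $\chi$ be equal to $1$ on $[0,C]$, to $0$ on $[2C,\infty[$, and affine in between. Put $D(x):=\chi(d_E(x))(x-Q(x))$ on $E_{2C}$, and $D(x):=0$ elsewhere. The size of $D$ is bounded in terms of $n$ and $C$.

Since $d_E(Ry_i)\le\|z_i\|\le C$, we have $D(Ry_i)=Ry_i-Q(Ry_i)$. The functional $R^{-1}y_i^*+z_i^*$ has norm at most $2C$ and vanishes on $E$, so

$$\langle R^{-1}y_i^*+z_i^*,\,D(Ry_i)\rangle\ge1-\frac{2C}{8C}=\frac34.$$

Moreover $|\langle R^{-1}y_i^*,D(Ry_i)\rangle|\le2C^2n^2/R=1/4$. Hence $W(y):=2D(Ry)$ is a solution, and the claim is proved.

We now choose twin systems $\mathcal T_1,\mathcal T_2,\dots$ by induction. At step $n$, let $G\subset X$ and $G'\subset X^*$ be the finite dimensional spaces spanned by the vectors and by the functionals already chosen. Take a closed subspace $X_n$ of finite codimension, annihilated by $G'$, with $X_n\cap G=\{0\}$. Take a bounded projection $\Pi$ of $X$ onto $X_n$ with $\Pi(G)=\{0\}$.

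The space $X_n$ is not Hilbertian, so Proposition 3.2 applies to it. Composing functionals with $\Pi$ turns the resulting systems into twin systems of $X$ with a common bound $C_n$. If $W$ solves one of them in $X$, then $\Pi W$ solves the original one in $X_n$. We can therefore choose among them a system $\mathcal T_n$ with no solution of size at most $L(n,C_n)$.

By construction, the functionals of $\mathcal T_n$ annihilate the vectors of $\mathcal T_m$ whenever $m\neq n$. Put $R_n:=8C_n^2n^2$. Let $E$ be the closed span of the vectors $R_ny_i-z_i$ of all the systems $\mathcal T_n$. By (3.1), the nonzero functionals $R_n^{-1}y_i^*+z_i^*$ of each $\mathcal T_n$ vanish on $E$. So $E\neq X$, and by the claim $E$ is $n$-good for no $n$. □

The two theorems of the introduction now follow.

*Proof of Theorem 1.2* The implication (a) $\Rightarrow$ (b) is Proposition 2.2. The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are in Proposition 2.3, and (d) $\Rightarrow$ (e) is trivial.

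For (d) $\Rightarrow$ (f), we check that $E_1$ is uniformly epi-Lipschitz. If $d_E(\bar x)=1$, take $e\in E$ with $\|e-\bar x\|\le2$, and put $v:=(e-\bar x)/2$. For $x\in B(\bar x,1/3)$ and $w\in B(v,1/3)$ we have $x+2w\in B(e,1)\subset E_1$. By the convexity of $E_1$, the vector $v$ is a $(1/3)$-direction. It remains to note that $(E_1)_\rho=E_{1+\rho}$.

Finally, suppose that $X$ is not Hilbertian. By Proposition 3.2 there are twin systems $\mathcal T_n$ with a common bound such that $\mathcal T_n$ has no solution of size at most $n$. The set given by Proposition 4.1 then violates (e). A Lipschitz retraction of $E_\lambda$ onto $E_1$ moves points by a bounded amount, so the subspace of Proposition 4.2 violates (f). □

*Proof of Theorem 1.3* The existence statements follow from Propositions 2.2 and 2.3(a), since $S_\rho$ is bounded. The negative statements follow from Proposition 4.1, applied to the systems of Proposition 3.3 for (b) and to those of Proposition 3.1 for (c). □

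**Remark 4.1** By Proposition 2.3(a), the negative statements of Theorem 1.3 hold for transversal fields as well. The bounded examples have infinitely many components, whereas the tube is convex and unbounded. We do not decide whether uniformly continuous retractions always exist in spaces which are not superreflexive and do not contain the $\ell_1^n$'s uniformly.

## 5 Applications to descent methods and to smooth approximation

### 5.1 Lipschitz descent steps for convex functions

In a Hilbert space, the proximal step is nonexpansive and decreases a convex function by a definite amount where its slope is bounded below. Outside Hilbertian spaces, no Lipschitz step of bounded length can replace it for all such functions.

**Proposition 5.1** *A real Banach space $X$ is Hilbertian if and only if the following holds. For every convex Lipschitz function $f:X\to\mathbb R$ whose subgradients have norm at least $1$ on $\{f>0\}$, there are $c>0$ and a Lipschitz map $T:X\to X$, with $T-\mathrm{id}$ bounded, such that*

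$$f(T(x))\le f(x)-c\quad\text{whenever }f(x)\ge1.$$

*Proof* Suppose that $X$ is Hilbertian, and use an equivalent Hilbert norm. The subgradients have norm at least some $a>0$ on $\{f>0\}$. The proximal map $T$ of $f$ is nonexpansive and satisfies $x-T(x)\in\partial f(T(x))$. Hence $T-\mathrm{id}$ is bounded and $f(T(x))\le f(x)-\|x-T(x)\|^2$. Either $f(T(x))\le0$ or $\|x-T(x)\|\ge a$, so $c=\min\{1,a^2\}$ works.

Suppose that $X$ is not Hilbertian, and take $f=d_E$ with $E$ as in Proposition 4.2. Its subgradients have norm $1$ outside $E$. Assume that $T$ and $c\le1/2$ exist. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[3/2,\infty[$. By convexity, the Lipschitz map

$$x\mapsto x+\chi(f(x))\,(T(x)-x)$$

sends $E_2$ into $E_{2-c}$. After rescaling, this contradicts Proposition 4.2. □

### 5.2 Smooth approximation by bi-Lipschitz equivalent sets

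We return to the approximation theorem of [7], whose extension was proposed in [9]. It has the following counterpart with uniform constants.

**Proposition 5.2** *Let $S$ be a uniformly epi-Lipschitz set of a real Hilbert space $X$. There is $L$ such that, for every small $\lambda>0$, there is a function $g$ with Lipschitz gradient for which the set $S^\lambda:=\{g\le0\}$ satisfies:*

(a) *$S_\lambda\subset S^\lambda\subset S_{3\lambda}$;*

(b) *if $g(x)=0$, then $\|\nabla g(x)\|\ge1/L$ and $\nabla g(x)\in\overline{\operatorname{co}}\,\partial\Delta_S(B(x,4\lambda))$;*

(c) *some $L$-bi-Lipschitz homeomorphism of $X$ maps $S$ onto $S^\lambda$ and moves points by at most $L\lambda$.*

*Every non-Hilbertian real Banach space contains a convex uniformly epi-Lipschitz set $S$ for which no set $S^\lambda$ satisfies both (a) and (c), whatever $L$ and $\lambda$.*

*Proof* Take $V$, $\varepsilon$, $\rho$ and the collar $h$ from the proof of Proposition 2.3(b), and let $6\lambda\le\rho$. Let $f$ be $\Delta_S$ truncated at $\pm1$. By the theorem of Lasry and Lions [14], the function

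$$g(x):=\sup_{a\in X}\inf_{b\in X}\Big\{f(x+a+b)+\frac{\|b\|^2}{2\lambda}-\frac{\|a\|^2}\lambda\Big\}-2\lambda$$

has a Lipschitz gradient. Since $f$ is $1$-Lipschitz, so is $g$, and $|g+2\lambda-f|\le\lambda/2$. This gives (a).

The infimum may be restricted to $\|b\|\le2\lambda$ and the supremum to $\|a\|\le\lambda$. Hence, for $|\Delta_S(x)|\le\rho$ and all $v\in X$,

$$\langle\nabla g(x),v\rangle\le\sup_{x'\in B(x,4\lambda)}\Delta_S^o(x';v).$$

By separation, this gives the inclusion in (b). With (2.3) it also gives $\langle\nabla g(x),V(x)\rangle\le-\varepsilon/2$, which completes (b).

The curves $h(x,\cdot)$ are orbits of $-V$ parametrized by $\Delta_S$, and $\|V\|\le1$. So $g(h(x,s))$ increases in $s$ at rate at least $\varepsilon/2$. Its unique zero $\zeta(x)\in[\lambda,3\lambda]$ is therefore Lipschitz in $x$, with a constant independent of $\lambda$. The map

$$h(x,s)\mapsto h\big(x,\ s+\zeta(x)(1-|s|/\rho)\big),$$

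extended by the identity outside the collar, satisfies (c).

For the last assertion, take $S=E_1$ with $E$ as in Proposition 4.2. If (a) and (c) held, the inverse of the homeomorphism would be a Lipschitz map of $E_{1+\lambda}$ into $E_1$ moving points by a bounded amount. □
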